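# Heteroscedasticity forces iteration: the number of passes needed for quantile screening in ultrahigh dimensional varying coefficient models with independent predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal quantile screening is designed for heteroscedastic data, and independent predictors are regarded as its most favourable case. We show that it can fail in this case, and we determine how much iteration repairs the failure. We study a varying coefficient quantile model with Hölder coefficients and bounded, standardized predictors that are independent given the index variable. The signals have size at least $n^{-\kappa}$, polynomially above the estimation rate. We allow every procedure that reads the $p$ predictors in a fixed order and has between $n^3$ and $p/\log^4 n$ bits of memory. If the error density is bounded, and near zero is Lipschitz and bounded below, sure screening takes $(1+o(1))\kappa\log n/\log\log n$ passes over the predictors in the worst case. If these bounds hold only in fourth moment, it takes twice as many. Both lower bounds hold for arbitrarily slight heteroscedasticity, whereas one pass suffices for homoscedastic errors with a smooth positive density. A single iterated and reweighted conditional quantile correlation procedure attains both constants. Its guarantee extends to independently censored responses with sufficient follow-up.

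**Keywords:** Conditional quantile correlation; Iterative screening; Heteroscedasticity; Computational lower bound; Survival data.

## 1 Introduction

Fix $\tau\in(0,1)$, and suppose that we have $n$ independent observations from

$$Y=\beta_0(T)+\beta_1(T)X_1+\cdots+\beta_p(T)X_p+\varepsilon,\qquad P(\varepsilon\le 0\mid \mathbf X,T)=\tau. \tag{1}$$

Here $T$ is an index variable, $\mathbf X=(X_0,\dots,X_p)'$ with $X_0=1$, and $p$ is far larger than $n$. Sure screening [2] seeks a short list that contains $\mathcal M_*=\{j\ge1:\beta_j\not\equiv0\}$. Its appeal is computational: the predictors are examined one at a time, and nearly all are then discarded.

For mean regression, [3] and [4] rank the predictors by normalized versions of $\mathrm{Cov}(Y,X_j\mid T)$. If the predictors are independent and standardized given $T$, and the error has conditional mean zero, then

$$\mathrm{Cov}(Y,X_j\mid T)=\beta_j(T), \tag{2}$$

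whatever the form of the heteroscedasticity. Quantile screening was developed in [5, 6] for heavy-tailed and heteroscedastic data. For model (1), Xia, Li and Fu [1] built on the quantile correlation of [7] and proposed the conditional quantile correlation (CQC) utility

$$u_j=\mathbb E\big[\mathrm{Corr}^2\{I(Y>Q_{\tau,Y}),X_j\mid T\}\big], \tag{3}$$

where $Q_{\tau,Y}$ is the $\tau$th quantile of $Y$. Their sure screening theorem assumes that $u_j$ is large for every active predictor, and they motivate this by independence between the active and inactive predictors. They leave iterated CQC screening as an open problem.

Several joint procedures are available. Quantile partial correlations are used in [8, 9]. Forward selection is studied in [10] for varying coefficients and in [11] for quantiles, and it makes one pass over the predictors for each selected variable. Thresholding algorithms for smooth losses converge geometrically under restricted strong convexity [12], which gives polynomial accuracy in $O(\log n)$ passes. The usual reason given for iterating is correlation among the predictors.

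Less is known about necessity. Round lower bounds for optimization with partitioned features are proved in [13], for worst-case objectives and algorithms that obey a span restriction. The memory lower bounds in [15, 16] concern data that arrive by observation, not by predictor. To our knowledge, it was not known whether quantile screening needs more than a bounded number of passes when the predictors are independent.

This paper makes three contributions. Firstly, we show that (2) has no substitute for quantiles. For every $k$, we construct a nearly homoscedastic model with independent predictors on which every $k$-pass procedure with memory $o(p)$ fails, for any sample size. Secondly, we give an iterated CQC procedure that needs no marginal signal condition. For independent predictors its error decreases factorially in $k$ until it reaches the statistical level. Thirdly, the two results match. They give the number of passes with its exact leading constant, and this constant changes by a factor of two according to the tails of the heteroscedasticity.

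Several of our tools have precedents. Tridiagonal hard instances are classical in optimization [14]; here the tridiagonal structure has to be produced by the error law alone. Our memory argument is of pointer chasing type [17, 18] and uses a rectangle estimate in the spirit of [19]. The geometric step in the upper bound is a standard greedy argument [20]. The first factorial bound is related to superlinear convergence of conjugate gradients [21], and the reweighting is a density increment argument in the sense of [22].

Section 2 gives the method and the main theorems. Section 3 treats censoring, Section 4 treats exact selection, and Section 5 concludes. All proofs are in the Appendix.

## 2 Iterated Conditional Quantile Correlation Screening

### 2.1 Screening Methods

We first describe the competitors. Let $\mathbf O=(Y_i,T_i)_{i\le n}$, and call $(X_{1j},\dots,X_{nj})$ the $j$th column.

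**Definition.** A *$(k,B,d_n)$ procedure* reads columns $1,\dots,p$ in this order, $k$ times. After each column it updates a memory of $B$ bits. The update may be any measurable function of the pass number, the column and its index, the current memory, $\mathbf O$ and a random seed. From the final memory, $\mathbf O$ and the seed, the procedure outputs a set $\widehat{\mathcal M}$ of at most $d_n$ indices.

Running time is unrestricted. Marginal screening with any utility is a one-pass procedure, since it needs to store only its current list. Iterative screening, forward selection, iterative hard thresholding and the projection method of [23] are also covered, with memory polynomial in $n$ and $\log p$ in finite precision. When counting the memory of our own method, we suppose that the predictors take values in a known set that contains $\pm1$ and has at most $2^n$ points. A column then occupies at most $n^2$ bits.

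We now define the iterated CQC screening procedure, ICQCS. Let $s\ge1$ be an upper bound on $|\mathcal M_*|$, and put

$$D=k^3s,\qquad m=1+\lfloor\log^2k\rfloor,\qquad \psi_\tau(z)=\tau-I(z<0),\qquad \rho_\tau(z)=z\psi_\tau(z).$$

Split the sample into $2k+1$ nearly equal folds, and split $[0,1]$ into $L$ equal bins. For a vector $\mathbf u$, let $\mathbf u_S$ agree with $\mathbf u$ on $S$ and vanish elsewhere, and let $\|\mathbf u\|$ be its Euclidean norm.

The following steps run simultaneously in all bins. In a given bin, let $\mathcal C_l$ be the set of observations of fold $l$ that fall in the bin. Start from $S_0=\{0\}$, and repeat for $r=0,\dots,k-1$.

*Step 1 (fit).* Let $\widehat{\boldsymbol\theta}_r$ minimize $\sum_{i\in\mathcal C_{2r+1}}\rho_\tau(Y_i-\mathbf X_i'\boldsymbol\theta)$ over vectors supported on $S_r$.

*Step 2 (pass).* For $\omega=1$ and for the weight $\omega=\omega_r$ defined below, compute

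$$\widehat g_j(\widehat{\boldsymbol\theta}_r,\omega)=\frac1{|\mathcal C_{2r+2}|}\sum_{i\in\mathcal C_{2r+2}}\omega(\mathbf X_i)\,\psi_\tau(Y_i-\mathbf X_i'\widehat{\boldsymbol\theta}_r)\,X_{ij}. \tag{4}$$

For each of the two weights, take the $D$ indices $j\notin S_r$ with the largest $|\widehat g_j|$, or all of them if fewer remain. Add these indices to $S_r$ to obtain $S_{r+1}$.

With $\omega=1$, (4) is the quantile covariance between the residual and $X_j$ within the bin. For standardized predictors it is the CQC up to a factor that does not depend on $j$.

The weights begin with $\omega_0=\dots=\omega_{m-1}=1$. Once $\widehat{\boldsymbol\theta}_{r+m}$ is available, let $\mathbf u_r$ and $\mathbf v_r$ be the unit vectors in the directions of $\widehat{\boldsymbol\theta}_{r+m}-\widehat{\boldsymbol\theta}_r$ and $(\widehat{\boldsymbol\theta}_{r+m})_{S_{r+1}^c}$, respectively. A zero vector is left as zero. Set

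$$\sigma_r=1+\sqrt k\,\|(\mathbf u_r)_{S_r}\|,\qquad A_r(\mathbf x)=\mathrm{clip}\Big\{\frac{(\mathbf u_r'\mathbf x)(\mathbf v_r'\mathbf x)}{m\sigma_r}\Big\},\qquad \omega_{r+m}=\omega_r(1-A_r), \tag{5}$$

where clip truncates to $[-1/2,1/2]$. Thus $\omega_r$ depends only on the predictors in $S_r$. The update moves weight toward subjects whose error density at zero is high.

After the last pass, compute $\widehat{\boldsymbol\theta}_k$ by Step 1 and put $\widehat{\boldsymbol\beta}(t)=\widehat{\boldsymbol\theta}_k$ on the bin. The output $\widehat{\mathcal M}$ is the union of the sets $S_k\setminus\{0\}$ over the bins, so $|\widehat{\mathcal M}|\le2k^4sL$. Only the listed indices and their columns need to be stored, because everything else can be recomputed from them and $\mathbf O$.

### 2.2 Theoretical Properties

Write $\boldsymbol\beta=(\beta_0,\dots,\beta_p)'$. We use the following conditions, with fixed constants $c_0\in(0,1]$, $M\ge1$, $R>0$, $d\in(0,1]$ and $\overline W$.

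(C1) The index $T$ has a density on $[0,1]$ bounded below by $c_0$. Given $T$, the predictors $X_1,\dots,X_p$ are independent, with mean zero, variance one and $|X_j|\le M$.

(C2) $|\mathcal M_*|\le s$. For all $t$ and $t'$, $\|\boldsymbol\beta(t)\|\le R$ and $\|\boldsymbol\beta(t)-\boldsymbol\beta(t')\|\le R|t-t'|^d$.

(C3) The error has a conditional density $f(\cdot\mid\mathbf X,T)$ bounded by some $W=W(\mathbf X,T)\ge1$. On $[-1,1]$ this density is at least $1/W$ and is $W$-Lipschitz. Moreover, $\mathbb E(W^4\mid T)\le\overline W^4$.

(C3\*) Condition (C3) holds with $W\le\overline W$.

(C4) $\min_{j\in\mathcal M_*}\|\beta_j\|_{L_2[0,1]}\ge n^{-\kappa}$.

**Remark 1:** Condition (C1) removes correlation as a possible reason to iterate. Condition (C3\*) is the customary assumption in quantile regression, while (C3) also allows unbounded scale functions. Neither requires any moment of $\varepsilon$. Condition (C4) concerns the coefficients themselves, and not their marginal utilities.

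Call $f_0$ a *reference density* if it is bounded, positive and twice continuously differentiable, with $\tau$th quantile zero. Shifted normal and Cauchy densities are examples. We measure how far a conditional density $f_Y(y\mid\mathbf x)$ of the response is from $f_0$ by

$$h(\mathbf x)=\sup_y\Big\{\Big|\frac{f_Y(y\mid\mathbf x)}{f_0(y)}-1\Big|+\Big|\frac{f_0(y)}{f_Y(y\mid\mathbf x)}-1\Big|+|f_Y'(y\mid\mathbf x)-f_0'(y)|\Big\}.$$

**Theorem 2.1.** *(Necessity of Iteration) Fix a reference density $f_0$, a law $\mu$ on $[-M,M]$ with mean zero and variance one, and $\alpha\in(0,1)$. There is $c>0$ with the following property. For all $n,k\ge1$, all $p>k$ and every $(k,B,d_n)$ procedure, there is a model (1) in which*

$$P(\mathcal M_*\subset\widehat{\mathcal M})\le\frac{4kd_n}{p}+k^2\sqrt{\frac{2B}{p}}. \tag{6}$$

*In this model the predictors are i.i.d. with law $\mu$, and $T$ is uniform and independent of $(Y,\mathbf X)$. The coefficients are constant, $|\mathcal M_*|=k+1$, and $\sum_j|\beta_j|\le\alpha/M$. The model can be chosen to satisfy either one of the following:*

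*(i) $h\le\alpha$ and $\min_{j\in\mathcal M_*}|\beta_j|\ge(c/k)^k$;*

*(ii) $\mathbb Eh^4\le\alpha^4$ and $\min_{j\in\mathcal M_*}|\beta_j|\ge(c/k)^{k/2}$.*

**Remark 2:** Let $W_0\ge1$ bound $f_0$ on $\mathbb R$, and bound $1/f_0$ and $|f_0'|$ on $[-2,2]$. Since $|\mathbf X'\boldsymbol\beta|\le1$, the models in Theorem 2.1 satisfy the density bounds of (C3) with $W=W_0(1+h)$. For fixed $k$, their coefficients do not depend on $n$ or $p$. All active predictors but one are independent of $(Y,T)$, so their utilities (3) vanish at every quantile level. Hence even full independence of the predictors does not imply the marginal signal condition (C6) of [1].

For the upper bound, put

$$\eta_n=\Big\{\frac{k^5sL\log(np)}{n}\Big\}^{1/2}+L^{-d}.$$

**Theorem 2.2.** *(Factorial Convergence) Assume (C1)–(C3). There are $c,C>0$, depending only on the constants in these conditions, such that the following hold with probability at least $1-C/n$ whenever $k\ge2$ and $\eta_n\le c$.*

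*(i) ICQCS satisfies*

$$\sup_t\|\widehat{\boldsymbol\beta}(t)-\boldsymbol\beta(t)\|\le(C/k)^{k/2}+C4^k\eta_n .$$

*(ii) If (C3\*) also holds, then*

$$\sup_t\|\widehat{\boldsymbol\beta}(t)-\boldsymbol\beta(t)\|\le\{C(\log k)^4/k\}^{k}+C4^k\eta_n .$$

*In each case, $\widehat{\mathcal M}$ contains every $j\ge1$ for which $\sup_t|\beta_j(t)|$ exceeds the right side.*

Our main result combines the two theorems. Let $\Pi_n(k)$ be the supremum, over $(k,B,d_n)$ procedures, of the infimum of $P(\mathcal M_*\subset\widehat{\mathcal M})$ over a class of models. The predictors are recorded as described in Section 2.1.

**Theorem 2.3.** *(Exact Number of Passes) Fix $\gamma\in(0,1)$ and $0<\kappa<(1-\gamma)d/(2d+1)$. Suppose that $\overline W>W_0$ for some reference density, and that*

$$s\ge\log n,\qquad s\log p\le n^\gamma,\qquad \frac n{\log n}\le d_n\le\frac p{\log n},\qquad n^3\le B\le\frac p{\log^4n}.$$

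*Put*

$$k_n=\begin{cases}\kappa\log n/\log\log n&\text{for the class given by (C1), (C2), (C3*), (C4)},\\ 2\kappa\log n/\log\log n&\text{for the class given by (C1), (C2), (C3), (C4)}.\end{cases}$$

*Then, for every fixed $\iota\in(0,1)$,*

$$\Pi_n(k)\to0\ \text{ if }k\le(1-\iota)k_n,\qquad \Pi_n(k)\to1\ \text{ if }k\ge(1+\iota)k_n.$$

*The second limit is attained by ICQCS with $\lceil(1+\iota)k_n\rceil$ passes and $L=\lceil n^{(1-\gamma)/(2d+1)}\rceil$.*

**Remark 3:** The threshold does not depend on $B$ or $d_n$ in the stated ranges. With too few passes, a procedure fails even if it may return $p/\log n$ predictors. With slightly more passes, a list of the usual size $n/\log n$ is enough.

The next result confirms that heteroscedasticity is the cause.

**Proposition 2.4.** *(Homoscedastic Errors) Assume (C1) and (C2), and let $\varepsilon$ be independent of $(\mathbf X,T)$ with a reference density $f_0$. Run ICQCS with $k=1$. If $\eta_n\le c$, then with probability at least $1-C/n$, $\widehat{\mathcal M}$ contains every $j\ge1$ with $\sup_t|\beta_j(t)|>C\eta_n$. The constants may depend on $f_0$.*

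## 3 Iterated CQC Screening for Survival Data

Suppose that we observe $\widetilde Y=\min(Y,Z)$ and $\Delta=I(Y\le Z)$ in place of $Y$. We add one condition.

(D1) The censoring time $Z$ is independent of $(Y,\mathbf X,T)$ and has a continuous survival function $\Gamma$. For a known $\Lambda$, $P(\widetilde Y>\Lambda)\ge c_0$, and $\mathbf X'\boldsymbol\beta(T)\le\Lambda-1$ almost surely.

Compute the Kaplan–Meier estimator $\widehat\Gamma$ from half of the sample. On the other half, use the response $\widetilde Y_i$ if $\widetilde Y_i<\Lambda$ and $\Lambda+U_i$ otherwise, where the $U_i$ are independent uniform variables on $(0,1)$. Run ICQCS on this half, multiplying each summand in Steps 1 and 2 by

$$\max\{\Delta_i,I(\widetilde Y_i\ge\Lambda)\}\big/\,\widehat\Gamma(\widetilde Y_i\wedge\Lambda). \tag{7}$$

**Theorem 3.1.** *(Censored Responses) Under the additional condition (D1), Theorem 2.2 holds for this procedure. Theorem 2.1 holds under any given law of independent censoring.*

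## 4 Two-Stage Selection

The false positives can be removed without another pass. Let $\widetilde{\mathcal M}=\{j\in\widehat{\mathcal M}:\|\widehat\beta_j\|_{L_2[0,1]}>n^{-\kappa}/2\}$.

**Proposition 4.1.** *In the setting of Theorem 2.3, with ICQCS tuned as stated there, $P(\widetilde{\mathcal M}=\mathcal M_*)\to1$ uniformly over the class.*

To first order, exact selection therefore takes the same number of passes as reduction to $p/\log n$ predictors.

## 5 Concluding Remarks

With independent predictors, heteroscedasticity leaves the marginal identity (2) for the mean intact. For a quantile, it forces a number of passes that grows with the sample size, and ICQCS uses the smallest possible number to first order.

The results have limits. They are worst-case statements, the threshold is asymptotic, and the tuning constants were chosen for the proofs. The lower bound counts passes in a fixed order, and does not bound arithmetic operations. It applies to any larger class of models, but the upper bound uses independence and boundedness of the predictors. We have not treated signals below the estimation rate.

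## Appendix: Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n,p,s,k$ or $L$.

### A.1 A model with a hidden chain

**Lemma A.1.** *Let $K=k+1$, and let $\xi_1,\dots,\xi_K$ be i.i.d. with law $\mu$. In each of the cases (i) and (ii) of Theorem 2.1, there is a response $Y$ whose conditional $\tau$th quantile is $\sum_j\beta_j\xi_j$, for which the stated bounds on $h$ and the $\beta_j$ hold, and for which*

$$\xi_j\ \text{ is independent of }\ (Y,\xi_1,\dots,\xi_{j-2}),\qquad 2\le j\le K. \tag{A.1}$$

*Proof.* Let $c_1$ be a small constant; the constants $C$ below do not depend on it. Put $a=c_1/k$ in case (i) and $a=c_1/\sqrt k$ in case (ii).

*Construction.* Fix a smooth function $\Psi$, compactly supported in $(0,1)$, with $\Psi(u)=u-\tau$ near $\tau$. Define random functions on $[0,1]$ by

$$\phi_0(u)=\phi_1(u)=u,\qquad \phi_j=\phi_{j-1}+a\,\xi_{j-1}\xi_j\,\Psi(\phi_{j-2}),\quad 2\le j\le K.$$

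For each $u$, the sequence $\phi_j(u)$ and its derivatives in $u$ are martingales in $j$. Take $c_1$ so small that $aM^2\|\Psi'\|_\infty\le1/4$. Induction gives

$$|\phi_j'/\phi_{j-1}'-1|\le\min(Ca,1/2),\qquad 2^{-K}\le\phi_j'\le(3/2)^K. \tag{A.2}$$

Each $\phi_j$ fixes $\tau$ and every point outside the support of $\Psi$. Put $w_j=\phi_j'(\tau)$, so that $w_0=w_1=1$ and

$$w_j=w_{j-1}+a\,\xi_{j-1}\xi_j\,w_{j-2}.$$

By (A.2) and induction, $\phi_j(u)=\tau+w_j(u-\tau)$ whenever $|u-\tau|\le c(2/3)^K$.

Take $\beta_1=c_13^{-K}$ and $\beta_{K+1}=0$, and solve

$$a\beta_{j-1}+\beta_j+a\beta_{j+1}=0,\qquad2\le j\le K. \tag{A.3}$$

The ratios $t_j=\beta_j/\beta_{j-1}$ are given by $t_{K+1}=0$ and $t_j=-a/(1+at_{j+1})$, and so lie in $[-2a,-a]$ for $2\le j\le K$. Hence $\min_{j\le K}|\beta_j|\ge\beta_1a^k$ and $\sum_j|\beta_j|\le2\beta_1$. These are the required bounds on the coefficients.

Write $\zeta=\sum_j\beta_j\xi_j$. Let $F_0$ be the distribution function of $f_0$, and put $\chi(y)=\Psi\{F_0(y)\}/y$. Extended by continuity at zero, $\chi$ is a compactly supported $C^2$ function. Define

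$$F(y\mid\boldsymbol\xi)=\phi_K\{F_0(y)\}-w_K\,\zeta\,\chi(y). \tag{A.4}$$

By (A.2), $|w_K\zeta|\le Cc_12^{-K}\le Cc_1\inf_u\phi_K'(u)$. Since $f_0$ is bounded below on the support of $\chi$,

$$F'(y\mid\boldsymbol\xi)=\phi_K'\{F_0(y)\}\,f_0(y)\,\{1+O(c_1)\} \tag{A.5}$$

uniformly. Also $F=F_0$ outside a fixed compact set. Thus $F$ is a strictly increasing distribution function, and we draw $Y$ from it.

At $y=\zeta$ we have $|F_0(\zeta)-\tau|\le Cc_13^{-K}$. The first term of (A.4) is then $\tau+w_K\{F_0(\zeta)-\tau\}$, and the subtracted term is $w_K\{F_0(\zeta)-\tau\}$. So $\zeta$ is the conditional $\tau$th quantile.

*Independence.* Let $\mathbb E_j$ denote expectation given $(\xi_1,\dots,\xi_{j-2},\xi_j)$. The difference $\phi_j-\phi_{j-2}$ is $\xi_{j-1}$ times a quantity free of $\xi_{j-1}$. Together with the martingale property, this gives $\mathbb E_j\phi_K=\phi_{j-2}$.

For $i\ge2$, we have $\mathbb E(w_K\xi_i\mid\xi_1,\dots,\xi_{i-1})=a\xi_{i-1}w_{i-2}$. Using this identity for $i>j$, and the recursion for $w_j$ for $i\le j$, we obtain

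$$\mathbb E_j(w_K\xi_i)=\begin{cases}\xi_iw_{j-2},&i\le j-2,\\ a\xi_{j-2}w_{j-3}+a\xi_jw_{j-2},&i=j-1,\\ \xi_jw_{j-2},&i=j,\\ a\xi_jw_{j-2},&i=j+1,\\0,&i\ge j+2.\end{cases}$$

The term $a\xi_{j-2}w_{j-3}$ is absent when $j=2$. The coefficient of $\xi_j$ in $\mathbb E_j(w_K\zeta)$ is therefore $w_{j-2}(a\beta_{j-1}+\beta_j+a\beta_{j+1})$, which is zero by (A.3). So $\mathbb E_jF(y\mid\boldsymbol\xi)$ is free of $\xi_j$ for every $y$. This proves (A.1).

*Size of the heteroscedasticity.* Consider case (ii), and fix $u$. The ratio $\phi_j'/\phi_{j-1}'$ has conditional mean one. By (A.2), for each real $\nu$,

$$\mathbb E(\phi_j')^\nu\le(1+C_\nu a^2)^k\le C_\nu.$$

The $j$th increments of the martingales $\phi''$ and $\phi'''$ are bounded, respectively, by

$$Ca\{|\phi_{j-2}''|+(\phi_{j-2}')^2\}\quad\text{and}\quad Ca\{|\phi_{j-2}'''|+\phi_{j-2}'|\phi_{j-2}''|+(\phi_{j-2}')^3\}.$$

By the inequalities of Burkholder and Minkowski, for $\nu\ge2$ a sum of at most $k$ martingale increments has $L_\nu$ norm at most $C_\nu\sqrt k$ times the largest norm of an increment. Hence $V=\max_j\|\phi_j''\|_{L_8}$ satisfies $V\le Cc_1(V+1)$, and so $V\le Cc_1$. The same argument, with Hölder's inequality, gives $\max_j\|\phi_j'''\|_{L_4}\le Cc_1$.

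Since $\phi_K$ is the identity near zero,

$$\mathcal D:=\sup_u\big\{|\phi_K'-1|+|1/\phi_K'-1|+|\phi_K''|\big\}\le\int_0^1\big\{|\phi_K''|+|\phi_K''|(\phi_K')^{-2}+|\phi_K'''|\big\}\,du.$$

Thus $\|\mathcal D\|_{L_4}\le Cc_1$.

In case (i), (A.2) gives $C^{-1}\le\phi_j'\le C$. The same calculation in the supremum norm, with the triangle inequality in place of Burkholder's inequality, gives $\mathcal D\le Cc_1$.

Finally, $F''-f_0'=\phi_K''(F_0)f_0^2+\{\phi_K'(F_0)-1\}f_0'-w_K\zeta\chi''$, and this vanishes outside a fixed compact set. Together with (A.5), this shows that $h\le C(\mathcal D+c_1)$. A sufficiently small $c_1$ completes the proof. ∎

### A.2 Proof of Theorem 2.1

Split the indices into $K=k+1$ consecutive blocks, each of size at least $N=\lfloor p/K\rfloor\ge p/(4k)$. Number the blocks backward, so that each pass reads block $K$ first and block 1 last.

Place the variable $\xi_j$ of Lemma A.1 at an independent uniform position $J_j$ in block $j$. From now on $\xi_j$ denotes its whole column. All other entries of the design are independent draws from $\mu$. It suffices to bound $P(J_K\in\widehat{\mathcal M})$ in this mixture, for each fixed value of the seed.

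*Transcripts.* Call the memory at the end of a block the *message* of that block. The transcript is the sequence of all $kK$ messages. Fix $\mathbf O$. For an initial segment $\pi$ of a transcript, let $\mathcal R_j(\pi)$ be the set of contents of block $j$ that produce each of its messages in $\pi$ from the preceding memory state in $\pi$.

Let $\nu_j(\pi)$ be the probability of $\mathcal R_j(\pi)$ when all entries of the block are i.i.d. with law $\mu$. Let $\nu_j(\pi\mid i,x)$ be the same probability with column $i$ set equal to $x$. Given $(\mathbf O,\boldsymbol\xi,\mathbf J)$, the blocks are independent, so a transcript $\pi$ has probability

$$\prod_{j=1}^K\nu_j(\pi\mid J_j,\xi_j).$$

*A comparison law.* Define a law $\widetilde P$ under which $(\mathbf O,\boldsymbol\xi,\mathbf J)$ has the same distribution, but the messages are generated one by one as follows.

- In passes $1,\dots,j-1$, block $j$ extends $\pi$ to $\pi^+$ with probability $\nu_j(\pi^+)/\nu_j(\pi)$.
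- In later passes, it does so with probability $\nu_j(\pi^+\mid J_j,\xi_j)/\nu_j(\pi\mid J_j,\xi_j)$. It sends a fixed message if the denominator is zero.

Block $K$ never uses $J_K$. Therefore $\widetilde P(J_K\in\widehat{\mathcal M})\le d_n/N$.

For $j\ge2$, let $\pi_j$ be the segment that ends with the message of block $j$ in pass $j-1$, and put

$$\ell_j=\nu_j(\pi_j\mid J_j,\xi_j)/\nu_j(\pi_j).$$

By telescoping, the ratio of $P$ to $\widetilde P$ on the support of $\widetilde P$ is $\prod_{j\ge2}\ell_j$. The total variation distance thus satisfies

$$\mathrm{TV}(P,\widetilde P)=\widetilde{\mathbb E}\Big(1-\prod_{j\ge2}\ell_j\Big)_+\le\sum_{j=2}^K\widetilde{\mathbb E}(1-\ell_j)_+. \tag{A.6}$$

*Bounding each term.* Under $\widetilde P$, the segment $\pi_j$ is generated using only $\mathbf O$ and $(J_i,\xi_i)_{i\le j-2}$. Indeed, block $j-1$ first uses its planted column in pass $j-1$, and it is read after block $j$. By (A.1), $(J_j,\xi_j)$ is therefore independent of $(\mathbf O,\pi_j)$ under $\widetilde P$.

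Now fix $(\mathbf O,\pi_j)$, and condition an i.i.d. block on the event $\mathcal R_j(\pi_j)$. The conditioned law has Kullback–Leibler divergence $\log\{1/\nu_j(\pi_j)\}$ from the product law. Its $i$th column has density $\nu_j(\pi_j\mid i,\cdot)/\nu_j(\pi_j)$ with respect to $\mu^{\otimes n}$. The divergences of the columns sum to at most the joint divergence. The inequalities of Pinsker and Jensen then give

$$\widetilde{\mathbb E}(1-\ell_j)_+\le\Big[\frac{\widetilde{\mathbb E}\log\{1/\nu_j(\pi_j)\}}{2N}\Big]^{1/2}\le\Big(\frac{kB}{2N}\Big)^{1/2}.$$

For the last step, note that the expected logarithm is the sum of the conditional entropies of $j-1$ messages of $B$ bits each. By (A.6),

$$P(J_K\in\widehat{\mathcal M})\le d_n/N+k\{kB/(2N)\}^{1/2},$$

which is at most the right side of (6). After averaging over the seed, some fixed value of $\mathbf J$ satisfies (6). ∎

### A.3 Two lemmas for the upper bound

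Fix a bin, and let $\boldsymbol\theta^*$ be the value of $\boldsymbol\beta$ at its midpoint. From here on, $\mathbb E$ refers to a new observation conditioned to fall in this bin, with all fitted quantities held fixed.

By (C1), both $\{X_j:0\le j\le p\}$ and $\{X_iX_j:0\le i<j\le p\}$ are orthonormal families. In particular, Bessel's inequality gives $\|\mathbb E(\mathbf XV)\|\le\|V\|_{L_2}$ for any variable $V$. Also, given $T$, the variable $\mathbf u'\mathbf X$ has sub-Gaussian norm at most $C\|\mathbf u\|$.

Put $w=f(0\mid\mathbf X,T)$ and $\lambda(z)=\int_{-z}^0f(y\mid\mathbf X,T)\,dy$. Define

$$\mathbf g(\boldsymbol\theta,\omega)=\mathbb E\{\omega\mathbf X\psi_\tau(Y-\mathbf X'\boldsymbol\theta)\},\qquad \mathbf G_\omega(\boldsymbol\delta)=\mathbb E\{\omega\mathbf X\lambda(\mathbf X'\boldsymbol\delta)\},\qquad \mathbf H=\mathbb E(w\mathbf X\mathbf X').$$

Write $\mathbf G=\mathbf G_1$, and let $\mathbf H_{\rm off}$ be the off-diagonal part of $\mathbf H$.

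**Lemma A.2.** *Under (C1)–(C3):*

*(a) $\|\mathbf g(\boldsymbol\theta,\omega)-\mathbf G_\omega(\boldsymbol\theta^*-\boldsymbol\theta)\|\le C\|\omega\|_\infty L^{-d}$;*

*(b) $\|\mathbf G(\boldsymbol\delta)\|\le C(\|\boldsymbol\delta\|\wedge1)$ and $\boldsymbol\delta'\mathbf G(\boldsymbol\delta)\ge c\|\boldsymbol\delta\|(\|\boldsymbol\delta\|\wedge1)$;*

*(c) $\|\mathbf G(\boldsymbol\delta)-\mathbf H\boldsymbol\delta\|\le C\|\boldsymbol\delta\|^2$ and $\boldsymbol\delta'\mathbf H\boldsymbol\delta\ge c\|\boldsymbol\delta\|^2$;*

*(d) the Frobenius norm of $\mathbf H_{\rm off}$ is at most $C$.*

*Proof.* The conditional mean of $\psi_\tau(Y-\mathbf X'\boldsymbol\theta)$ is $\lambda[\mathbf X'\{\boldsymbol\beta(T)-\boldsymbol\theta\}]$. The function $\lambda$ is $W$-Lipschitz and satisfies

$$|\lambda(z)|\le1\wedge W|z|,\qquad|\lambda(z)-wz|\le Wz^2,\qquad z\lambda(z)\ge|z|(|z|\wedge1)/W.$$

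The upper bounds in (a)–(c) follow from the inequalities of Bessel and Hölder.

For the lower bounds, the Paley–Zygmund inequality gives $P(|\mathbf X'\boldsymbol\delta|\ge\|\boldsymbol\delta\|/2)\ge c$. By Markov's inequality, the intersection of this event with $\{W\le C\}$ has probability at least $c/2$ when $C$ is large. Restrict the two expectations to that intersection.

For (d), Bessel's inequality for the products gives $\sum_{i<j}\{\mathbb E(wX_iX_j)\}^2\le\mathbb Ew^2\le\overline W^2$. ∎

Define

$$\boldsymbol\delta_r=\boldsymbol\theta^*-\widehat{\boldsymbol\theta}_r,\qquad b_r=\|\boldsymbol\theta^*_{S_r^c}\|.$$

Thus $b_r$ is the size of the signal still missing after $r$ passes. It is nonincreasing, and $b_r\le\min(\|\boldsymbol\delta_r\|,R)$.

**Lemma A.3.** *Assume (C1)–(C3) and $\eta_n\le c$. With probability at least $1-C/n$, the following hold in every bin.*

*(a) For $0\le r\le k$, $\|\mathbf G(\boldsymbol\delta_r)_{S_r}\|\le C\eta_n$ and $\|\boldsymbol\delta_r\|\le C(b_r+\eta_n)$.*

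*(b) Let $r<k$ and $\omega\in\{1,\omega_r\}$. If a unit vector $\mathbf e$ has at most $s$ nonzero entries, all outside $S_{r+1}$, then*

$$|\mathbf e'\mathbf G_\omega(\boldsymbol\delta_r)|\le k^{-3/2}\|\mathbf G_\omega(\boldsymbol\delta_r)_{S_r^c}\|+C\|\omega\|_\infty\eta_n.$$

*Proof.* By Chernoff's inequality, with probability at least $1-1/n$ every cell $\mathcal C_l$ of every bin has at least $cn/(kL)$ observations. There are at most $n$ cells. When treating a cell, we condition on the bin memberships and on all earlier folds, and we write $N$ for the size of the cell.

In a cell used for Step 2, $\widehat{\boldsymbol\theta}_r$ and $\omega$ are fixed. Hoeffding's inequality gives, with probability at least $1-n^{-2}$,

$$\max_j|\widehat g_j(\widehat{\boldsymbol\theta}_r,\omega)-g_j(\widehat{\boldsymbol\theta}_r,\omega)|\le C\|\omega\|_\infty\eta_n/\sqrt s. \tag{A.7}$$

In a cell used for Step 1, $S=S_r$ is fixed and has size $q\le3k^4s\le N$. Let $\widehat{\mathbf g}(\boldsymbol\theta)$ be the unweighted average score in this cell. We claim that, with probability at least $1-n^{-2}$,

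$$\sup_{\mathrm{supp}(\boldsymbol\theta)\subset S}\|\{\widehat{\mathbf g}(\boldsymbol\theta)-\mathbf g(\boldsymbol\theta,1)\}_S\|\le C(q\log n/N)^{1/2}\le C\eta_n. \tag{A.8}$$

To see this, symmetrize and take a $1/2$-net of the unit sphere of $\mathbb R^S$ with at most $5^q$ points. By Sauer's lemma, the residuals have at most $(N+1)^{q+1}$ sign patterns. By Bernstein's inequality, the maximum over the net of $N^{-1}\sum_i(\mathbf v'\mathbf X_i)^2$ has expectation at most $C$. The maximal inequality for Rademacher sums then bounds the mean of the supremum by $C(q\log n/N)^{1/2}$. Changing one observation changes the supremum by at most $2M\sqrt q/N$. McDiarmid's inequality now gives (A.8).

The vector $-\widehat{\mathbf g}(\boldsymbol\theta)$ is a subgradient of the average check loss. Hence $\mathbf v'\widehat{\mathbf g}(\widehat{\boldsymbol\theta}_r+t\mathbf v)\le0$ for all $t>0$ and all unit vectors $\mathbf v$ supported on $S$. Apply (A.8), and let $t\downarrow0$ using the continuity of $\mathbf g$. With Lemma A.2(a), this proves the first part of (a). Lemma A.2(b) then gives

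$$c\|\boldsymbol\delta_r\|(\|\boldsymbol\delta_r\|\wedge1)\le\boldsymbol\delta_r'\mathbf G(\boldsymbol\delta_r)\le C\eta_n\|\boldsymbol\delta_r\|+Cb_r(\|\boldsymbol\delta_r\|\wedge1).$$

The second part follows because $\eta_n$ is small.

For (b), one of the $D$ indices chosen for the weight $\omega$ has $|g_i|\le\|\mathbf g_{S_r^c}\|/\sqrt D$. By (A.7), every $j\notin S_{r+1}$ therefore has

$$|g_j|\le\|\mathbf g_{S_r^c}\|/\sqrt D+C\|\omega\|_\infty\eta_n/\sqrt s.$$

Now use $\|\mathbf e\|_1\le\sqrt s$, $D=k^3s$ and Lemma A.2(a). ∎

### A.4 Proof of Theorem 2.2

Work on the event of Lemma A.3. On each bin, $\|\widehat{\boldsymbol\beta}(t)-\boldsymbol\beta(t)\|\le C(b_k+\eta_n)$, so it suffices to bound $b_k$. Since $b_k\le R$, we may assume that $k$ exceeds a large constant. We may also assume that

$$b_k\ge4^k\eta_n. \tag{A.9}$$

Put

$$\mathbf e_r=\boldsymbol\theta^*_{S_r^c}/b_r,\qquad \mathbf o_r=(\boldsymbol\delta_r)_{S_r},\qquad a_r=b_{r+1}/b_r.$$

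Then $\boldsymbol\delta_r=\mathbf o_r+b_r\mathbf e_r$ and $b_k=b_0\prod_{r<k}a_r$.

*Step 1: geometric decrease.* Let $r<k$ and $x=\|\boldsymbol\delta_r\|\wedge1$. By (A.9), $\eta_n\le C4^{-k}x$. Split $\boldsymbol\delta_r'\mathbf G(\boldsymbol\delta_r)$ over $S_r$, $S_{r+1}\setminus S_r$ and $S_{r+1}^c$. Lemmas A.2(b) and A.3 give

$$c\|\boldsymbol\delta_r\|x\le C\eta_n\|\boldsymbol\delta_r\|+C(b_r^2-b_{r+1}^2)^{1/2}x+C\|\boldsymbol\delta_r\|(k^{-3/2}x+\eta_n).$$

For large $k$, the first and third terms on the right can be absorbed into the left side. Therefore $b_r\le\|\boldsymbol\delta_r\|\le C(b_r^2-b_{r+1}^2)^{1/2}$. So there is a constant $\vartheta\in(0,1)$ such that

$$\|\boldsymbol\delta_r\|\le Cb_r,\qquad a_r\le\vartheta,\qquad 0\le r<k. \tag{A.10}$$

*Step 2: the ratios are square summable.* By (A.10), $0\le\mathbf e_r'\mathbf e_{r'}\le\vartheta^{|r-r'|}$. The Gram matrix of the $\mathbf e_r$ thus has bounded operator norm, and so does $\sum_r\mathbf e_r\mathbf e_r'$. Lemma A.2(d) yields

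$$\sum_{r=0}^k\|\mathbf H_{\rm off}\mathbf e_r\|^2\le C. \tag{A.11}$$

Lemmas A.2 and A.3(b), with (A.9), give $|\mathbf e_{r+1}'\mathbf H\boldsymbol\delta_r|\le Cb_r(b_r+1/k)$. Outside $S_{r+1}$, the vector $\boldsymbol\delta_r$ equals $b_{r+1}\mathbf e_{r+1}$. The diagonal of $\mathbf H$ therefore contributes at least $cb_{r+1}$ to $\mathbf e_{r+1}'\mathbf H\boldsymbol\delta_r$. Hence

$$a_r\le C(\|\mathbf H_{\rm off}\mathbf e_{r+1}\|+b_r+1/k).$$

Similarly, Lemma A.3(a) gives $|\mathbf o_r'\mathbf H\boldsymbol\delta_r|\le C\|\mathbf o_r\|b_r(b_r+1/k)$. Since $\mathbf o_r$ and $\mathbf e_r$ have disjoint supports, $\mathbf o_r'\mathbf H\boldsymbol\delta_r=\mathbf o_r'\mathbf H\mathbf o_r+b_r\mathbf o_r'\mathbf H_{\rm off}\mathbf e_r$. Hence

$$\|\mathbf o_r\|/b_r\le C(\|\mathbf H_{\rm off}\mathbf e_r\|+b_r+1/k).$$

Using (A.11) and $b_r\le R\vartheta^r$, we conclude that

$$\sum_{r<k}a_r^2\le C,\qquad\sum_{r<k}\|\mathbf o_r\|^2/b_r^2\le C. \tag{A.12}$$

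The arithmetic–geometric mean inequality gives $b_k\le R(C/k)^{k/2}$. This proves (i).

*Step 3: slow progress raises the weighted error density.* Now assume (C3\*). Define

$$\mathbb E_r(V)=\mathbb E(\omega_rV)/\mathbb E\omega_r,\qquad \Phi_r=\mathbb E_rw\in[1/\overline W,\overline W].$$

By (5), $\|\omega_r\|_\infty/\mathbb E\omega_r\le3^k$. By Jensen's inequality, reweighting therefore multiplies sub-Gaussian norms by at most $C\sqrt k$. It does not change the law of the predictors outside $S_r$ given $T$ and those in $S_r$. Under $\mathbb E_r$ we thus have

$$\|\mathbf u'\mathbf X\|_{\psi_2}\le C(\|\mathbf u\|+\sqrt k\,\|\mathbf u_{S_r}\|),\qquad \mathbb E_r(X_iX_j)=I(i=j)\ \text{ for }j\notin S_r, \tag{A.13}$$

where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

Fix $r$ in $\mathcal J=\{m,\dots,k-1-m\}$, and put $z=\mathbf X'\boldsymbol\delta_r$. By (A.13) and Bessel's inequality,

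$$\|\mathbf G_{\omega_r}(\boldsymbol\delta_r)_{S_r^c}\|/\mathbb E\omega_r\le\{\mathbb E_r\lambda(z)^2\}^{1/2}\le C\sqrt k\,\|\boldsymbol\delta_r\|.$$

Lemma A.3(b) and the bound $|\lambda(z)-wz|\le\overline Wz^2$ now give

$$\frac{|\mathbb E_r\{wz\,\mathbf e_{r+1}'\mathbf X\}|}{\|\boldsymbol\delta_r\|}\le\frac Ck+\frac{C3^k\eta_n}{b_k}+Ck\|\boldsymbol\delta_r\|\le\frac Ck. \tag{A.14}$$

The last step uses (A.9), $\|\boldsymbol\delta_r\|\le C\vartheta^m$, and the fact that $\vartheta^m$ decreases faster than any power of $k$.

The directions in (5) approximate the two unknown directions in (A.14). Indeed,

$$\widehat{\boldsymbol\theta}_{r+m}-\widehat{\boldsymbol\theta}_r=\boldsymbol\delta_r-\boldsymbol\delta_{r+m},\qquad(\widehat{\boldsymbol\theta}_{r+m})_{S_{r+1}^c}=b_{r+1}\mathbf e_{r+1}-(\boldsymbol\delta_{r+m})_{S_{r+1}^c},$$

and $\|\boldsymbol\delta_{r+m}\|\le C\vartheta^mb_{r+1}$ by (A.10). Therefore

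$$\big\|\mathbf u_r-\boldsymbol\delta_r/\|\boldsymbol\delta_r\|\big\|+\|\mathbf v_r-\mathbf e_{r+1}\|\le C\vartheta^m. \tag{A.15}$$

Let $V_r=(\mathbf u_r'\mathbf X)(\mathbf v_r'\mathbf X)$. Since $\boldsymbol\delta_r'\mathbf e_{r+1}=b_{r+1}$, relations (A.13)–(A.15) imply

$$\mathbb E_rV_r=\mathbf u_r'\mathbf v_r\ge ca_r-C/k,\qquad|\mathbb E_r(wV_r)|\le C/k.$$

By (A.13), $V_r/\sigma_r$ has bounded sub-exponential norm under $\mathbb E_r$. The effect of clipping is therefore small:

$$\mathbb E_r|A_r-V_r/(m\sigma_r)|\le Ce^{-cm}\le C/k.$$

As $|A_r|\le1/2$, it follows that

$$\Phi_{r+m}-\Phi_r=\frac{\Phi_r\,\mathbb E_rA_r-\mathbb E_r(wA_r)}{1-\mathbb E_rA_r}\ge\frac{c\,a_r}{m\sigma_r}-\frac Ck. \tag{A.16}$$

*Step 4: summation.* The left sides of (A.16) telescope, and their sum over $\mathcal J$ is at most $m\overline W$. Hence

$$\sum_{r\in\mathcal J}a_r/\sigma_r\le Cm^2.$$

By (A.15), $\sigma_r\le C+\sqrt k\,\|\mathbf o_r\|/b_r$. So (A.12) and the Cauchy–Schwarz inequality give $\sum_{r\in\mathcal J}\sigma_r\le Ck$.

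Apply the arithmetic–geometric mean inequality to both sums. Since $|\mathcal J|=k-2m\ge k/2$ and every $a_r\le1$,

$$b_k\le R\prod_{r\in\mathcal J}\frac{a_r}{\sigma_r}\prod_{r\in\mathcal J}\sigma_r\le R\,(Cm^2/k)^{k-2m}\le\{C(\log k)^4/k\}^k.$$

The last step uses $k^{2m}\le C^k$. This proves (ii). The screening statement follows because $\widehat\beta_j\equiv0$ for every $j\ge1$ outside $\widehat{\mathcal M}$. ∎

### A.5 Proofs of Theorem 2.3 and Proposition 4.1

If $k=\{x+o(1)\}\log n/\log\log n$ with $x>0$ fixed, then

$$k^k=n^{x+o(1)},\qquad\{C(\log k)^4\}^k=n^{o(1)}.$$

Also, $\Pi_n(k)$ is nondecreasing in $k$.

For the lower bound, take $k=\lfloor(1-\iota)k_n\rfloor$. Apply Theorem 2.1 with $\mu$ uniform on $\{-1,1\}$, and with $\alpha\le R$ so small that $W_0(1+\alpha)\le\overline W$. Use case (i) for the first class and case (ii) for the second. The smallest coefficient is at least $n^{-(1-\iota)\kappa+o(1)}$, and $k+1\le s$. By Remark 2, the model lies in the class for large $n$. The right side of (6) tends to zero because $k=o(\log n)$.

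For the upper bound, take $k=\lceil(1+\iota)k_n\rceil$ and the stated $L$. Then

$$4^k\eta_n\le n^{-(1-\gamma)d/(2d+1)+o(1)}=o(n^{-\kappa}).$$

Use Theorem 2.2(ii) for the first class and Theorem 2.2(i) for the second. In both cases the factorial term is $n^{-(1+\iota)\kappa+o(1)}$. Hence $\sup_t\|\widehat{\boldsymbol\beta}(t)-\boldsymbol\beta(t)\|=o(n^{-\kappa})$ with probability tending to one, uniformly over the class. By (C4), this gives both $\mathcal M_*\subset\widehat{\mathcal M}$ and $\widetilde{\mathcal M}=\mathcal M_*$.

For large $n$, the lists hold at most $2k^4sL\le n^{\gamma+(1-\gamma)/(2d+1)+o(1)}\le n/\log n$ entries. Each entry takes at most $2n^2$ bits. So ICQCS is a $(k,B,d_n)$ procedure. ∎

### A.6 Proof of Proposition 2.4

Condition (C3\*) holds with $\overline W=W_0$, and Lemma A.3(a) gives $\|\boldsymbol\delta_0\|\le C$. The function $\lambda$ is now nonrandom and increasing, and its derivative is bounded below on compact sets.

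For $j\ge1$, write $\mathbf X'\boldsymbol\delta_0=z+\theta_j^*X_j$. Given $T$, let $\bar X_j$ be a copy of $X_j$ independent of $\mathbf X$. Then

$$G_j(\boldsymbol\delta_0)=\tfrac12\mathbb E\big[(X_j-\bar X_j)\{\lambda(z+\theta_j^*X_j)-\lambda(z+\theta_j^*\bar X_j)\}\big].$$

This is zero when $j$ is inactive. In general the integrand has the sign of $\theta_j^*$. Given $T$, the event $|z|\le C$ is independent of $(X_j,\bar X_j)$ and has probability at least $1/2$ for large $C$. Hence $|G_j(\boldsymbol\delta_0)|\ge c|\theta_j^*|$.

If an active $j$ is missed, then the $D=s$ selected indices include an inactive one. By (A.7) and Lemma A.2(a), $|G_j(\boldsymbol\delta_0)|\le C\eta_n$. This holds in every bin, so (C2) gives $\sup_t|\beta_j(t)|\le C\eta_n$. ∎

### A.7 Proof of Theorem 3.1

Let $Y^*=Y$ if $Y<\Lambda$, and $Y^*=\Lambda+U$ otherwise. By (D1), $Y^*$ satisfies (1) and (C3) with the same $\boldsymbol\beta$ and $W$. It equals the working response whenever the weight (7) is nonzero.

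The inequality of [24] states that, for an absolute constant $C$ and all $x>0$,

$$P\Big\{\sqrt n\sup_yP(Y>y)\,|\widehat\Gamma(y)-\Gamma(y)|>x\Big\}\le2.5\,e^{-2x^2+Cx}$$

when $\widehat\Gamma$ is computed from $n$ observations. So $\sup_{y\le\Lambda}|\widehat\Gamma(y)-\Gamma(y)|\le C(\log n/n)^{1/2}$ with probability at least $1-C/n$.

Condition on a first half for which this holds. The weights (7) are then nonnegative, bounded, and fixed functions of the individual observations. Their mean given $(Y,U,\mathbf X,T)$ is $1+O\{(\log n/n)^{1/2}\}$. By Bessel's inequality, the weighted population score is within $C\|\omega\|_\infty(\log n/n)^{1/2}$, in Euclidean norm, of the score $\mathbf g$ for $Y^*$.

Thus (A.7) and (A.8) remain valid with the same proofs, and the weighted check loss is still convex. Lemma A.3 follows, and Section A.4 applies without change.

For the lower bound, a procedure with uncensored data can generate independent censoring times from its seed. So (6) applies to censored data as well. ∎
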